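# An Entropy Proof for Random Sampling in Residual Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a non-maximum flow in an $n$-vertex, $m$-edge undirected graph whose maximum flow value is $v$. Karger and Levine showed that a random sample of $O\big(\frac{v}{v-|f|}\,n\log n\big)$ residual arcs, weighted by inverse edge strength, contains an augmenting path with high probability. Their $\tilde O(m+nv)$-time algorithm for integer capacities rests on this theorem. We give a short, self-contained proof with the same weights and the same sample size. It needs neither the cut-counting theorem nor a union bound over cuts. Instead, it compares two estimates of the entropy of the single cut at which the search gets stuck.

## 1. INTRODUCTION

This paper is about why augmenting paths survive random sampling. Benczúr and Karger [2] showed that an undirected graph keeps its cut values, approximately, when its edges are sampled inversely to their *strengths* and reweighted. A residual graph is directed, so their theorem does not apply to it. Karger and Levine [9] proved that sampling by the strengths of the original graph still leaves an augmenting path, provided the sample grows as the remaining flow shrinks. Maximum flows can now be found in almost-linear time by other methods [5], but the sampling theorem remains the basis of a very simple algorithm.

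The earlier proofs we know show that the sample crosses every $s$-$t$ cut. There are exponentially many cuts, so these proofs invoke the cut-counting theorem of Karger and Stein [10] and sum a tail bound within each strong component. The shortest is due to Cen, Cheng, Panigrahi and Sun [4]. It is a brief deduction from their sparsification theorem for directed graphs, whose proof contains the counting. Li [11] recently extended the algorithm to uncapacitated directed graphs, using a different sampler that loses a factor $n^{o(1)}$. Table 1 compares the proofs for strength-based sampling.

| Source | Year | Main tools | Counts cuts? |
|---|---|---|---|
| Karger–Levine [9] | 2002 | tail sum over cuts, summation by parts, union bound over strong components | √ |
| Cen et al. [4] | 2021 | Chernoff bound and tail sum over cuts, decomposition into strong components, Cauchy–Schwarz | √ |
| this paper | 2027 | subadditivity of entropy, a minimum spanning forest | |

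**Table 1: Proofs of the sampling theorem.**

We look at only one cut, the boundary of the set reachable from $s$ when the search fails, and treat it as a random variable. Its entropy must be large, because each particular cut is unlikely to be missed. Its entropy is also at most the cost of describing it along a spanning forest. The two bounds are compatible only if some edge crosses the cut with tiny but positive probability. We discard the outcomes in which that edge crosses, and repeat. After at most $n-1$ rounds no failing outcome is left.

Several ingredients are borrowed. Lemma 4.2 and the slicing of a graph by strength come from Benczúr and Karger [2], and both appear in [4, 9]. Lemma 4.3 is a standard bound, dual to fractional tree packing in the sense of Nash-Williams and Tutte [13, 14]. Karger [8] described cuts by the tree edges they cross, and Belgi and Nutov [1] recently used this device to bound a sum over cuts. Entropy has been applied to sparsification in a different way by Brakensiek and Guruswami [3]. Our contribution is the entropy comparison and the discarding argument that goes with it. Both borrowed lemmas are proved here.

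Section 2 fixes notation, Section 3 recalls the algorithm, and Section 4 proves the theorem. Section 5 closes with a variant and a question.

## 2. NOTATION AND DEFINITIONS

The graph $G$ is undirected and has positive capacities. Each edge gives two opposite *arcs*. If the edge has capacity $c$ and carries flow $\varphi$, their residual capacities are $c-\varphi$ and $c+\varphi$. An arc inherits the capacity and strength of its edge. An edge *crosses* a vertex set $S$ if exactly one of its ends lies in $S$.

| | |
|---|---|
| $n,\ m$ | numbers of vertices and edges |
| $s,\ t$ | source and sink |
| $v$ | maximum flow value |
| $f$ | the current flow, of value $\lvert f\rvert$ |
| $\varepsilon$ | the remaining fraction $(v-\lvert f\rvert)/v$ |
| $c_e,\ u_a$ | capacity of edge $e$, residual capacity of arc $a$ |
| $c(S)$ | total capacity of the edges crossing $S$ |
| $u(S)$ | total residual capacity of the arcs leaving $S$ |

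**DEFINITION 2.1 ([2]).** *A graph is $k$-connected if all its cuts have capacity at least $k$. The* strength *$k_e$ is the largest $k$ for which $e$ lies in a $k$-connected induced subgraph of $G$. For real $x\ge0$, let $G_x$ be the graph on all the vertices formed by the edges of strength greater than $x$.*

We need one fact about flows. Suppose $0\le|f|<v$. If $s\in S$ and $t\notin S$, then $c(S)\ge v$, and so

$$u(S)=c(S)-|f|\ \ge\ \varepsilon\,c(S). \tag{1}$$

The entropy of a random variable $X$ with finitely many values is

$$H(X)=\sum_Y\Pr[X=Y]\,\ln\frac1{\Pr[X=Y]}.$$

We need one fact about it as well, *subadditivity*: if $X$ is a function of $Z_1,\dots,Z_j$, then $H(X)\le\sum_iH(Z_i)$. See, for example, [7].

## 3. THE ALGORITHM

Here is the algorithm of [9], for a connected graph with integer capacities. Its first step is the procedure of Benczúr and Karger [2], which in $\tilde O(m)$ time returns estimates $0<k'_e\le k_e$ with $\sum_e c_e/k'_e=O(n)$. In [9] this sum is taken to be at most $4n$.

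1. Compute the estimates $k'_e$. Start from the zero flow, with $\alpha=1$.
2. While $\alpha n<m$:
   - (a) Draw $\alpha n$ arcs independently, with probabilities proportional to $u_a/k'_a$.
   - (b) If they contain an $s$-$t$ path, augment along it. Otherwise double $\alpha$.
3. Finish by augmenting in the whole residual graph.

The weight $u_a/k'_a$ amounts to treating an arc as $u_a$ parallel residual edges of weight $1/k'_a$ each. Step 3 ensures that the output is a maximum flow, so only the running time depends on chance.

## 4. THE ANALYSIS

The following is Theorem 4.1 of [9], with an explicit bound for every sample size. It allows arbitrary positive capacities.

**THEOREM 4.1.** *Let $f$ be a flow with $0\le|f|<v$. Let $0<k'_e\le k_e$ for every edge, and put $W=\sum_e c_e/k'_e$. Draw $N$ arcs independently, with probabilities proportional to $u_a/k'_a$. The probability that the sample contains no augmenting path is at most*

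$$6n\exp\left(-\frac{\varepsilon N}{4W}\right).$$

*In particular, if $W\le4n$ and $\beta=\frac{6v\ln n}{v-|f|}$, then a sample of $N\ge4\beta n$ arcs contains an augmenting path with high probability.*

For these parameters the bound is at most $6/\sqrt n$, and Remark 4.5 lowers it to $36/n$. These figures count both arcs of every edge, for a total weight of up to $8n$. The calculation in [9] takes the total weight to be $4n$. In that normalization the theorem gives $6/n^2$, where [9] obtains $1.5/n$.

The running time follows as in [9]. We let $\tilde O$ hide factors polylogarithmic in $m$ and $v$. Write $r=v-|f|$. By the theorem, there is a $\Lambda=O(\log nv)$ such that an iteration with $\alpha r\ge\Lambda v$ fails with probability at most $1/(nv)$. There are at most $v$ such iterations up to the first one that fails, so with probability at least $1-1/n$ none fails. In that case $\alpha r\le2\Lambda v$ throughout.

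With the weights kept in a balanced search tree, an iteration costs $\tilde O(\alpha n)$. The successful iterations have distinct values of $r$, so they cost $\tilde O(\sum_{r=1}^v nv/r)=\tilde O(nv)$. The unsuccessful ones cost $\tilde O(m)$ by a geometric sum. Step 3 begins with $r\le2\Lambda nv/m$ and takes $O((r+1)m)$ time. The total is $\tilde O(m+nv)$.

### 4.1 Supporting Lemmas

Both lemmas are deterministic statements about the undirected graph $G_x$, for any $x\ge0$.

**LEMMA 4.2.** *If some edge of $G_x$ crosses $S$, then the sum of $c_e/k_e$ over the edges of $G_x$ crossing $S$ is at least $1$.*

PROOF. Take a strongest such edge, of strength $k$, and a $k$-connected induced subgraph $K$ containing it. All edges of $K$ have strength at least $k$, so they belong to $G_x$. Those that cross $S$ therefore have strength exactly $k$, and their total capacity is at least $k$. □

**LEMMA 4.3.** *For any edge lengths $\ell_e\ge0$, a minimum spanning forest $F$ of $G_x$ satisfies*

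$$\sum_{e\in F}\ell_e\ \le\ 2\sum_{e\in G_x}\frac{c_e}{k_e}\,\ell_e .$$

PROOF. Fix $\theta\ge0$ and call an edge *long* if $\ell_e>\theta$. Root the trees of $F$, and break them into pieces by deleting the long edges. Since $F$ is minimum, every edge of $G_x$ between two pieces is long. Apply Lemma 4.2 to the piece just below each deleted edge. These pieces are distinct, and an edge crosses at most two of them, so

$$\#\{\text{long edges of }F\}\ \le\ 2\sum_{\text{long }e\in G_x}\frac{c_e}{k_e}.$$

Now integrate over $\theta$. □

### 4.2 Proof of the Main Theorem

The flow may saturate mostly weak edges of a cut, or mostly strong ones, so (1) need not hold within any one $G_x$. We therefore compare entropies in each $G_x$ and integrate over $x$. The integration cancels the factors $1/k_e$, after which (1) applies.

The weights $u_a/k'_a$ sum to $2W$, so each draw picks $a$ with probability at least $u_a/(2Wk_a)$. Put $\rho=N/(2W)$. For every fixed set $Y$ of arcs,

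$$\Pr[\text{no arc of }Y\text{ is drawn}]\ \le\ \exp\Big(-\rho\sum_{a\in Y}\frac{u_a}{k_a}\Big). \tag{2}$$

A *barrier* is a random vertex set $S$, determined by the sample, such that in every outcome

- no sampled arc leaves $S$, and
- either $S$ is empty, or $s\in S$ and $t\notin S$.

**LEMMA 4.4.** *If a barrier $S$ is nonempty with positive probability, then some edge crosses $S$ with probability that is positive and at most $\delta=6\exp(-\rho\varepsilon/2)$.*

PROOF. For each edge $e=yz$, with its ends in a fixed order, let $D_e=\mathbf 1_S(y)-\mathbf 1_S(z)$. Let $p_e=\Pr[D_e\ne0]$ be the probability that $e$ crosses $S$. Define $\ell_e=p_e\ln(6/p_e)$, with $\ell_e=0$ if $p_e=0$. Since $D_e$ has only two nonzero values,

$$H(D_e)\ \le\ p_e\ln\frac2{p_e}+(1-p_e)\ln\frac1{1-p_e}\ \le\ p_e\ln\frac2{p_e}+p_e\ \le\ \ell_e .$$

Fix $x\ge0$, and let $X$ be the set of all arcs of $G_x$ that leave $S$. The event $X=Y$ can occur only if no arc of $Y$ is drawn. Substituting (2) into the definition of entropy gives

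$$H(X)\ \ge\ \rho\,\mathbb E\sum_{a\in X}\frac{u_a}{k_a}. \tag{3}$$

Next, let $F$ be a minimum spanning forest of $G_x$ for the lengths $\ell_e$. These lengths are fixed numbers, so $F$ is not random. The differences $D_e$ telescope along paths, so their values on $F$ determine their values on all of $G_x$, and hence determine $X$. Subadditivity and Lemma 4.3 give

$$H(X)\ \le\ \sum_{e\in F}\ell_e\ \le\ 2\sum_{e\in G_x}\frac{c_e}{k_e}\,\ell_e . \tag{4}$$

Combine (3) with (4) and integrate over $x\ge0$. An edge belongs to $G_x$ exactly when $x<k_e$, so every strength cancels, leaving

$$\rho\,\mathbb E\,u(S)\ \le\ 2\sum_e c_e\ell_e .$$

Inequality (1) also holds for the empty set, so $\mathbb E\,u(S)\ge\varepsilon\,\mathbb E\,c(S)=\varepsilon\sum_ec_ep_e$. Thus

$$\rho\varepsilon\sum_e c_ep_e\ \le\ 2\sum_e c_ep_e\ln\frac6{p_e}.$$

Not all the $p_e$ vanish, because $c(S)\ge v>0$ whenever $S$ is nonempty. Hence some edge with $p_e>0$ has $\rho\varepsilon\le2\ln(6/p_e)$, which says that $p_e\le\delta$. □

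PROOF OF THEOREM 4.1. If the sample has no augmenting path, let $S$ be the set of vertices reachable from $s$ in the sample. Otherwise let $S$ be empty. This is a barrier, and the failure probability is $\Pr[S\neq\emptyset]$.

As long as $\Pr[S\ne\emptyset]>0$, choose an edge $e$ by Lemma 4.4, and redefine $S$ to be empty in the outcomes where $e$ crosses it. The new $S$ is again a barrier, $\Pr[S\ne\emptyset]$ has dropped by at most $\delta$, and $e$ never crosses $S$ again.

An edge whose ends are joined by a path of previously chosen edges cannot cross $S$, so it is never chosen. The chosen edges therefore form a forest, and the process stops within $n-1$ rounds. The failure probability is thus at most

$$(n-1)\,\delta\ \le\ 6n\exp\left(-\frac{\varepsilon N}{4W}\right).\qquad\square$$

**REMARK 4.5.** The same argument gives the square of this bound. Let $P>0$ be the failure probability, put $L=\ln(1/P)$, and condition throughout on failure. Conditioning multiplies the right side of (2) by $\exp(L)$. Every nonempty value $Y$ of $X$ has $\sum_{a\in Y}c_a/k_a\ge1$ by Lemma 4.2, so

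$$\Pr[X=Y\mid\text{failure}]\ \le\ \exp\Big(-\sum_{a\in Y}\frac{\rho u_a-Lc_a}{k_a}\Big).$$

This is trivially true for $Y=\emptyset$ as well. Lemma 4.4 now follows with $\rho\varepsilon-L$ in place of $\rho\varepsilon$. The initial barrier is nonempty with conditional probability $1$, so $1\le6n\exp((L-\rho\varepsilon)/2)$. Equivalently,

$$P\ \le\ 36n^2\exp\left(-\frac{\varepsilon N}{2W}\right).$$

## 5. CONCLUSION

The proof of Theorem 4.1 uses the flow only through (1), the sample only through (2), and the definition of strength only to supply the short forests of Lemma 4.3.

For unit capacities, other weights supply such forests directly. Partition the edges into forests $F_1,F_2,\dots$, each a spanning forest of the edges not in the earlier ones; Nagamochi and Ibaraki [12] do this in linear time. Replace both $k_e$ and $k'_e$ by the index of the forest containing $e$. Sampling by these indices was studied by Fung, Hariharan, Harvey and Panigrahi [6]. For $i-1\le x<i$, the forest $F_i$ spans $G_x$ and can serve as $F$ in (4). The forests are disjoint, so their lengths integrate to $\sum_e\ell_e$. The bound of Theorem 4.1 then follows without Lemmas 4.2 and 4.3, at the price of a total weight $W\le(n-1)(1+\ln m)$.

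We do not know whether the argument works, with only logarithmic oversampling, when $k_e$ is replaced by the edge connectivity between the ends of $e$. That would require a substitute for Lemma 4.3.

## 6. REFERENCES

[1] A. Belgi and Z. Nutov. Preserving node connectivity: edge sampling, orientations and a question of Lovász. arXiv:2612.34646, 2026.

[2] A. A. Benczúr and D. R. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM Journal on Computing*, 44(2):290–319, 2015. Preliminary version in STOC 1996.

[3] J. Brakensiek and V. Guruswami. Redundancy is all you need. In *Proceedings of STOC*, 2025.

[4] R. Cen, Y. Cheng, D. Panigrahi, and K. Sun. Sparsification of directed graphs via cut balance. In *Proceedings of ICALP*, 2021. arXiv:2006.01975.

[5] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proceedings of FOCS*, 2022.

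[6] W. S. Fung, R. Hariharan, N. J. A. Harvey, and D. Panigrahi. A general framework for graph sparsification. In *Proceedings of STOC*, 2011.

[7] D. Galvin. Three tutorial lectures on entropy and counting. arXiv:1406.7872, 2014.

[8] D. R. Karger. Minimum cuts in near-linear time. *Journal of the ACM*, 47(1):46–76, 2000.

[9] D. R. Karger and M. S. Levine. Random sampling in residual graphs. In *Proceedings of STOC*, 2002. Journal version: Fast augmenting paths by random sampling from residual graphs, *SIAM Journal on Computing*, 44(2):320–339, 2015. Theorem numbers and constants quoted here are those of the conference version.

[10] D. R. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43(4):601–640, 1996.

[11] J. Li. Balancing weights, directed sparsification, and augmenting paths. arXiv:2604.14633, 2026.

[12] H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica*, 7:583–596, 1992.

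[13] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *Journal of the London Mathematical Society*, 36:445–450, 1961.

[14] W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *Journal of the London Mathematical Society*, 36:221–230, 1961.
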